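# A short proof of the asymptotic normality of histograms for strong mixing random measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bensaïd and Oliveira stated a central limit theorem for the finite dimensional distributions of histograms built on a stationary strong mixing sequence of random measures. We give a short proof that needs no coupling, no moment inequality for mixing sums and no separation into large and small blocks. It rests on an elementary lower bound for the covariance of two nonnegative variables, which makes Newman's argument for associated variables available. We keep their assumptions on the partitions and on the second and third order moments. Their conditions linking the cell size $h_n$ to the mixing coefficients $\alpha_k$ are weakened to $nh_n\to+\infty$ and $\sum_k\alpha_k^{1/2}<\infty$. The cross terms of the limiting covariance are given in a corrected, symmetrized form.

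AMS Classification: 62G05, 62G20, 60F05

## 1 Introduction

Many functional estimation problems amount to estimating the Radon-Nikodym derivative of the mean of a random measure $\eta$ with respect to the mean of another one, $\xi$. A deterministic $\xi$ and $\eta=\delta_X$ give density estimation, while $\xi=\delta_X$ and $\eta=Y\delta_X$, with $Y\ge0$, give regression. Histograms for this problem were studied by Jacob, Oliveira [8, 9] for independent and for associated samples. Strong mixing samples were treated by Bensaïd, Fabre [2] with kernels and by Bensaïd, Oliveira [3] with histograms.

This article concerns the main result of [3], Theorem 4.1, on the asymptotic normality of the finite dimensional distributions. Besides conditions on partitions and moments, it assumes that

$$
nh_n^a\longrightarrow+\infty,\qquad \alpha_k=O(k^{-\beta}),\qquad\text{for some } a>1 \text{ and } \beta>\frac{3a}{a-1}. \tag{1}
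$$

The argument in [3] uses large and small blocks, Bradley's coupling [5] and Yokoyama's inequality [14], and has three exponents to balance. For kernel density estimation, Bosq, Merlevède, Peligrad [4] proved asymptotic normality under a restriction on the bandwidth. El Machkouri [7] removed this restriction by Lindeberg's method, assuming $\sum_k k\alpha_k<\infty$. His proof uses bounded summands and joint densities, whereas here the summands are unbounded and each lag may contribute to the limiting variance. Neumann [10] gave a general theorem for weakly dependent triangular arrays, also by a variant of Lindeberg's method.

Our proof uses the fact that random measures are nonnegative. The mass of a cell has first and third moments of order $h_n$. The usual covariance inequality (see Rio [13]) bounds the covariance of two such masses at lag $k$ by a multiple of $h_n^{2/3}\alpha_k^{1/3}$, which is too large for a normalization by $h_n$. From below, however, the covariance is bounded by a multiple of $-h_n\alpha_k^{1/2}$. Up to an error that is summable and of the right order, the masses therefore behave like associated variables.

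The remaining ideas are known. The comparison with dominating variables and the use of adjacent blocks of fixed length come from Newman [11]. Cox, Grimmett [6] extended his theorem to arrays, using a coefficient like $u(l)$ below, and Arab, Oliveira [1] ran the same scheme under a covariance bound for Lipschitz functions. For associated point processes, a bound by the covariance of the counts appears in Poinas, Delyon, Lavancier [12]. Telescoping sums are also used in [7]. What we add is Lemma 2.1, which brings nonnegative mixing variables within reach of this scheme; we do not know an earlier statement of it. The only limit theorem used without proof in the main argument is Lévy's continuity theorem.

We now fix the framework. Let $\mathbf S$ be a complete separable locally compact metric space and $B\subset\mathbf S$ a compact set. Let $(\xi_k,\eta_k)$, $k\ge1$, be a strictly stationary sequence of pairs of nonnegative random measures on $\mathbf S$, with Radon mean measures $\nu=\mathrm E\xi_1$ and $\mu=\mathrm E\eta_1$. We suppose that $\nu$ and $\mu$ have densities $f_\xi$ and $f_\eta$, continuous on $B$, with respect to a nonatomic measure $\lambda$. Write $\overline\xi_n=\frac1n\sum_{k\le n}\xi_k$ and $\overline\eta_n=\frac1n\sum_{k\le n}\eta_k$. For two $\sigma$-algebras put

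$$
\alpha(\mathcal F,\mathcal G)=\sup\{|\mathrm P(A\cap A')-\mathrm P(A)\mathrm P(A')|:\ A\in\mathcal F,\ A'\in\mathcal G\}.
$$

The mixing coefficient $\alpha_k$ is the supremum over $l$ of this quantity for the $\sigma$-algebras generated by the pairs of index at most $l$ and of index at least $l+k$. For complex variables, $\mathrm{Cov}(F,G)$ means $\mathrm E(FG)-\mathrm EF\,\mathrm EG$.

## 2 Assumptions and auxiliary results

The following assumptions are those of Section 4 in [3], written with respect to $\lambda$. The letters $\zeta,\zeta'$ each stand for $\xi$ or $\eta$.

**(P)** For each $n$, $\Pi_n$ is a finite Borel partition of $B$ whose cells all have $\lambda$ measure $h_n>0$. Both $h_n$ and $\theta_n=\max_{I\in\Pi_n}\mathrm{diam}(I)$ converge to zero.

**(M1)** For each $k\ge1$, the measure $\mathrm E(\zeta_1\otimes\zeta'_k)$ has a bounded density $g^1_{\zeta_1,\zeta'_k}$ off the diagonal and a bounded continuous density $g^2_{\zeta_1,\zeta'_k}$ on the diagonal. Thus, for Borel sets $I,J\subset B$,

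$$
\mathrm E[\zeta_1(I)\zeta'_k(J)]=\int_{I\times J}g^1_{\zeta_1,\zeta'_k}\,d(\lambda\otimes\lambda)+\int_{I\cap J}g^2_{\zeta_1,\zeta'_k}\,d\lambda .
$$

The series $\sum_{k\ge2}|g^1_{\zeta_1,\zeta'_k}-f_\zeta\otimes f_{\zeta'}|$ and $\sum_{k\ge2}g^2_{\zeta_1,\zeta'_k}$ converge uniformly, on $B\times B$ and on $B$ respectively, to bounded functions.

**(M2)** There is $R>0$ such that $\mathrm E[\zeta_1(I)^3]\le R\,\mathrm E[\zeta_1(I)^2]$ for every Borel set $I\subset B$.

Throughout, $s_1,\dots,s_m$ are distinct points of $B$, and $I_{n,j}$ is the cell of $\Pi_n$ containing $s_j$.

The first lemma is the only place where mixing is used.

**Lemma 2.1** *Let $U,V$ be nonnegative variables, measurable with respect to $\mathcal F$ and $\mathcal G$ respectively, where $\alpha(\mathcal F,\mathcal G)\le\alpha$. Suppose that $\mathrm EU$, $\mathrm EV$, $\mathrm EU^3$ and $\mathrm EV^3$ are at most $w$. Then*

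$$
\mathrm{Cov}(U,V)\ge-3w\,\alpha^{1/2}. \tag{2}
$$

*If $F,G$ are complex variables, measurable with respect to $\mathcal F$ and $\mathcal G$ respectively, with $|F|\le U$ and $|G|\le V$, then*

$$
|\mathrm{Cov}(F,G)|\le4\,\mathrm{Cov}(U,V)+48\,w\,\alpha^{1/2}. \tag{3}
$$

**Proof :** We may suppose $w,\alpha>0$, since otherwise (2) is trivial. For $T>0$,

$$
\mathrm E(UV)\ge\int_0^T\!\!\int_0^T\mathrm P(U>x,\,V>y)\,dx\,dy\ge\mathrm E(U\wedge T)\,\mathrm E(V\wedge T)-T^2\alpha .
$$

Now $\mathrm EU-\mathrm E(U\wedge T)\le\mathrm EU^3/T^2\le w/T^2$, and likewise for $V$. As both means are at most $w$, we get $\mathrm{Cov}(U,V)\ge-T^2\alpha-2w^2/T^2$. Taking $T^2=w\alpha^{-1/2}$ gives (2).

If $F$ and $G$ are real, then $0\le\frac{U\pm F}2\le U$ and $0\le\frac{V\pm G}2\le V$. Hence (2) applies to both terms in

$$
\mathrm{Cov}(U,V)+\mathrm{Cov}(F,G)=2\,\mathrm{Cov}\Big(\frac{U+F}2,\frac{V+G}2\Big)+2\,\mathrm{Cov}\Big(\frac{U-F}2,\frac{V-G}2\Big),
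$$

and this sum is at least $-12w\alpha^{1/2}$. The same holds with $-F$ in place of $F$, so $|\mathrm{Cov}(F,G)|\le\mathrm{Cov}(U,V)+12w\alpha^{1/2}$. In the complex case, apply this to the four covariances between real and imaginary parts. ■

The second lemma translates **(M1)** into a statement about cells.

**Lemma 2.2** *Suppose **(P)** and **(M1)** hold. Fix $\zeta,\zeta',j,j'$ and put $\kappa_n(k)=h_n^{-1}\mathrm{Cov}(\zeta_1(I_{n,j}),\zeta'_k(I_{n,j'}))$.*

*a) For each $k\ge1$, $\kappa_n(k)$ converges to $g^2_{\zeta_1,\zeta'_k}(s_j)$ if $j=j'$, and to zero otherwise.*

*b) $\sup_n\sum_{k\ge l}|\kappa_n(k)|$ is finite for every $l\ge1$ and converges to zero as $l\to+\infty$.*

**Proof :** By **(M1)**,

$$
\kappa_n(k)=\frac1{h_n}\int_{I_{n,j}\times I_{n,j'}}\big(g^1_{\zeta_1,\zeta'_k}-f_\zeta\otimes f_{\zeta'}\big)\,d(\lambda\otimes\lambda)+\frac1{h_n}\int_{I_{n,j}\cap I_{n,j'}}g^2_{\zeta_1,\zeta'_k}\,d\lambda .
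$$

The first term is $O(h_n)$. If $j\ne j'$, the second vanishes for large $n$. If $j=j'$, it is the average of a continuous function over a set shrinking to $s_j$. This proves a).

Each $g^2_{\zeta_1,\zeta'_k}$ is the density of a nonnegative measure, so it is nonnegative $\lambda$-almost everywhere. Therefore

$$
\sum_{k\ge l}|\kappa_n(k)|\le h_n\sup_{B\times B}\sum_{k\ge l}\big|g^1_{\zeta_1,\zeta'_k}-f_\zeta\otimes f_{\zeta'}\big|+\sup_B\Big|\sum_{k\ge l}g^2_{\zeta_1,\zeta'_k}\Big|,
$$

and b) follows from the uniform convergence in **(M1)**. ■

## 3 Finite dimensional distributions

**Theorem 3.1** *Suppose **(P)**, **(M1)** and **(M2)** hold, and*

$$
nh_n\longrightarrow+\infty,\qquad\sum_{k=1}^\infty\alpha_k^{1/2}<\infty. \tag{4}
$$

*Then the random vector*

$$
n^{1/2}h_n^{-1/2}\Big(\big(\overline\eta_n(I_{n,j})-\mu(I_{n,j})\big)_{j\le m},\ \big(\overline\xi_n(I_{n,j})-\nu(I_{n,j})\big)_{j\le m}\Big) \tag{5}
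$$

*converges in distribution to a centered gaussian vector with covariance matrix*

$$
\Gamma=\begin{bmatrix}D_{\eta,\eta}&D_{\xi,\eta}\\ D_{\xi,\eta}&D_{\xi,\xi}\end{bmatrix},\qquad D_{\zeta,\zeta'}=\mathrm{diag}\big(\gamma_{\zeta,\zeta'}(s_1),\dots,\gamma_{\zeta,\zeta'}(s_m)\big),
$$

*where*

$$
\gamma_{\zeta,\zeta'}=g^2_{\zeta_1,\zeta'_1}+\sum_{k=2}^\infty\big(g^2_{\zeta_1,\zeta'_k}+g^2_{\zeta'_1,\zeta_k}\big). \tag{6}
$$

Condition (1) implies (4), because $h_n\to0$ and $\beta>3$. So the whole range of Theorem 4.1 in [3] is covered, and in fact any $\beta>2$ is allowed.

**Proof :** Fix $t=(a_1,\dots,a_m,b_1,\dots,b_m)\in\mathbb R^{2m}$ and let $K$ be the largest absolute value of its coordinates. Omitting the index $n$, define

$$
Y_k=\sum_{j=1}^m\big[a_j\eta_k(I_{n,j})+b_j\xi_k(I_{n,j})\big],\qquad U_k=K\sum_{j=1}^m\big[\eta_k(I_{n,j})+\xi_k(I_{n,j})\big],
$$

so that $|Y_k|\le U_k$. Each $\zeta_k(I_{n,j})$ has mean $O(h_n)$, since $f_\zeta$ is bounded on $B$. Its second moment is $O(h_n)$ by **(M1)**, and then so is its third by **(M2)**. Hence there is a constant $C$, independent of $n$, with $\mathrm EU_k\le Ch_n$ and $\mathrm EU_k^3\le Ch_n$. For integers $p\ge0$ put

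$$
Z_{n,p}=h_n^{-1/2}\sum_{k=1}^p(Y_k-\mathrm EY_k),\qquad\varphi_n(p)=\mathrm E\exp\big(in^{-1/2}Z_{n,p}\big).
$$

Then $\varphi_n(n)$ is the characteristic function of (5) at $t$. By Lévy's theorem it suffices to prove that $\varphi_n(n)\to\exp(-t^\top\Gamma t/2)$.

*Step 1: $\varphi_n$ is almost multiplicative.* Define

$$
d_n(k)=4h_n^{-1}|\mathrm{Cov}(U_1,U_{1+k})|+48C\alpha_k^{1/2},\qquad u(l)=\sup_n\sum_{k\ge l}d_n(k).
$$

By Lemma 2.2 b) and (4), $u(l)$ is finite and converges to zero.

Let $e_k=\exp(i(nh_n)^{-1/2}Y_k)$, so that $|e_k-1|\le(nh_n)^{-1/2}U_k$. We expand two adjacent products as telescoping sums:

$$
e_1\cdots e_q=1+\sum_{k=1}^qF_k,\qquad F_k=e_1\cdots e_{k-1}(e_k-1),
$$

$$
e_{q+1}\cdots e_{q+p}=1+\sum_{l=q+1}^{q+p}G_l,\qquad G_l=(e_l-1)e_{l+1}\cdots e_{q+p}.
$$

The variable $F_k$ depends only on the pairs of index at most $k$, and $G_l$ only on those of index at least $l$. After multiplication by $(nh_n)^{1/2}$, their moduli are at most $U_k$ and $U_l$. So (3), with $w=Ch_n$, gives $|\mathrm{Cov}(F_k,G_l)|\le d_n(l-k)/n$. Centering only introduces constant factors of modulus one, so by stationarity

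$$
|\varphi_n(q+p)-\varphi_n(q)\varphi_n(p)|=\Big|\sum_{k=1}^q\sum_{l=q+1}^{q+p}\mathrm{Cov}(F_k,G_l)\Big|\le\frac1n\sum_{l=1}^pu(l).
$$

Fix $p\ge1$ and write $n=rp+q$ with $0\le q<p$. Applying the last inequality $r$ times, and using $|\varphi_n|\le1$ and $r/n\le1/p$, we obtain

$$
|\varphi_n(n)-\varphi_n(q)\,\varphi_n(p)^r|\le\frac1p\sum_{l=1}^pu(l). \tag{7}
$$

*Step 2: a block of fixed length.* By Lemma 2.2 a), for each $l\ge0$ the quantity $h_n^{-1}\mathrm{Cov}(Y_1,Y_{1+l})$ converges to

$$
c_l=\sum_{j=1}^m\Big[a_j^2\,g^2_{\eta_1,\eta_{1+l}}+a_jb_j\big(g^2_{\eta_1,\xi_{1+l}}+g^2_{\xi_1,\eta_{1+l}}\big)+b_j^2\,g^2_{\xi_1,\xi_{1+l}}\Big](s_j).
$$

Hence $\mathrm EZ_{n,p}^2\to v_p=pc_0+2\sum_{l=1}^{p-1}(p-l)c_l$. Minkowski's inequality gives $\mathrm E|Z_{n,p}|^3\le8Cp^3h_n^{-1/2}$. By Taylor's formula and $nh_n\to+\infty$,

$$
\varphi_n(p)=1-\frac{\mathrm EZ_{n,p}^2}{2n}+O\Big(\frac1{n\,(nh_n)^{1/2}}\Big)=1-\frac{v_p+o(1)}{2n}.
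$$

Since $r/n\to1/p$, it follows that $\varphi_n(p)^r\to e^{-v_p/(2p)}$. The same expansion shows that $\varphi_n(q)\to1$ for each of the finitely many values $q<p$. Thus (7) yields

$$
\limsup_{n\to+\infty}\big|\varphi_n(n)-e^{-v_p/(2p)}\big|\le\frac1p\sum_{l=1}^pu(l).
$$

Finally let $p\to+\infty$. By Cesàro's lemma, the right side converges to zero and $v_p/p\to c_0+2\sum_{l\ge1}c_l$. We have $g^2_{\xi_1,\eta_1}(s_j)=g^2_{\eta_1,\xi_1}(s_j)$, since by Lemma 2.2 a) both are limits of the same sequence. So $c_0+2\sum_{l\ge1}c_l=t^\top\Gamma t$, which completes the proof. ■

**Remark 3.2** In [3], the series in (6) is printed as $2\sum_{k\ge2}g^2_{\zeta_1,\zeta'_k}$. This agrees with (6) when $\zeta=\zeta'$, and also when the sequence is time reversible. In general the cross term has to be symmetrized.

For example, let $X_0,X_1,\dots$ be independent and uniform on $B=[0,1]$, and take $\xi_k=\delta_{X_k}$, $\eta_k=\delta_{X_{k-1}}$. Then **(M1)** and **(M2)** hold for Lebesgue measure, and $\alpha_k=0$ for $k\ge2$. The only nonzero diagonal densities are $g^2_{\xi_1,\xi_1}=g^2_{\eta_1,\eta_1}=g^2_{\xi_1,\eta_2}=1$. The printed formula gives variances $1$ and covariance $2$, which is impossible, while (6) gives covariance $1$.

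**Remark 3.3** The choice of exponents in the preprint [3] does not appear to cover all of (1). In its notation, there are $n^c$ blocks separated by gaps of length $n^d$. The Lyapounov step requires $c\ge\rho/(3a(\rho-2))$ with $2<\rho<6\beta/(2\beta+3)$, hence $c>\beta/(a(\beta-3))$. The coupling step requires $\beta>(5c+1)/(4d)$ with $d<1-c$, but this is checked there with $c=1/a$. For $a=2$ and $\beta=7$, which (1) allows, the first requirement gives $c>7/8$, and the second then demands $\beta>10$. No such choice arises in the proof above.

We conclude by centering at the densities and passing to the histogram itself, $f_n(s_j)=\overline\eta_n(I_{n,j})/\overline\xi_n(I_{n,j})$, taken to be zero when the denominator vanishes.

**Corollary 3.4** *In addition to the assumptions of Theorem 3.1, suppose that $f_\xi$ and $f_\eta$ are Lipschitz on $B$ and that $nh_n\theta_n^2\to0$. Then*

$$
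(nh_n)^{1/2}\Big(\big(h_n^{-1}\overline\eta_n(I_{n,j})-f_\eta(s_j)\big)_{j\le m},\ \big(h_n^{-1}\overline\xi_n(I_{n,j})-f_\xi(s_j)\big)_{j\le m}\Big)
$$

*has the same limit as (5). If moreover $f_\xi(s_j)>0$ for every $j$, and $f=f_\eta/f_\xi$, then $(nh_n)^{1/2}(f_n(s_j)-f(s_j))_{j\le m}$ converges in distribution to a vector of independent centered gaussian variables with variances*

$$
\frac{\gamma_{\eta,\eta}(s_j)-2f(s_j)\gamma_{\xi,\eta}(s_j)+f(s_j)^2\gamma_{\xi,\xi}(s_j)}{f_\xi(s_j)^2}.
$$

**Proof :** We have $h_n^{-1}\mu(I_{n,j})-f_\eta(s_j)=O(\theta_n)$, and similarly for $\nu$. So the first vector differs from (5) by a deterministic term of order $(nh_n)^{1/2}\theta_n$, which converges to zero. The second assertion follows from the delta method applied to $(y,x)\mapsto y/x$ at each $s_j$. ■
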